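\documentclass{article}
\usepackage[margin=1.2in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\Span}{\mathrm{span}}

\begin{document}
\title{Online Gradient Boosting Without Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Beygelzimer, Hazan, Kale and Luo that a weak online learner for linear losses can be boosted to compete with the span of its base class under smooth convex losses. Their booster has $N$ stages, each with its own learned shrinkage and projection, and is analyzed by a recursion over the stages. We obtain the same regret bound by averaging $N$ weak learners, dividing by one learned number, and projecting once. The analysis adds three inequalities, and the exponentially small term of the bound comes from convexity alone.
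\end{abstract}

\section{Introduction}

Gradient boosting~\citep{Friedman01} builds an accurate regressor as a linear combination of simple ones. \citet{BHKL15}, henceforth BHKL, brought the method to online learning. Their main theorem turns an online linear learner for a class $\F$, called $N$ times per round, into a learner that competes with every function in the span of $\F$ at once.

Their booster improves a tentative prediction $\y$ in $N$ stages. A stage takes a weak prediction $\ba$ and a learned shrinkage $\sigma$, moves to $\y+\eta(\ba-\sigma\y)$, and projects onto a ball. The proof estimates the progress of each stage and solves the resulting recursion.

Such a move is a small step toward the solution of $\sigma\y=\ba$. We go straight to the solution and predict $\ba/\sigma$, projected onto the same ball. The only obstacle is that a randomized weak learner may not be given a loss that depends on its current prediction. We therefore let $\ba$ be the average of $N$ copies, and train each copy on the gradient at the prediction that would have been made without it.

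The result is a half-page proof with no recursion. It gives the bound of BHKL exactly for the Euclidean norm, which covers all their examples, since these are one-dimensional. For other norms one constant becomes $4$ instead of $3$, and a variant in Section~\ref{sec:norms} restores the $3$.

The simplification comes from changing the booster: we prove the same guarantee, with the same number of calls, for a simpler algorithm. We claim no new argument for the $N$-stage algorithm itself. For completeness, Section~\ref{sec:stages} derives its bound by the recursion of BHKL.

\subsection{Related Work}

Later work on boosting for online convex losses~\citep{BH21,HS21} keeps the stagewise scheme and competes with the convex hull. We know of no proof of the general span theorem other than the original. From that proof we borrow the projection radius, and the idea of learning $\sigma$ by online gradient descent and comparing it with the reciprocal of the comparator's norm.

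The closest work is that of \citet{NR26}. For one-dimensional squared loss, they compete with the span using a single weak learner whose guarantee holds on every sequence. Their forecast is the root of an affine function, or an endpoint if there is no root, so our ratio is a relative of their rule. They do not treat general losses or weak learners that succeed only with high probability. Predicting a ratio of a vector and a scalar also underlies conic lifting in online learning~\citep{ABH11,YSZKZ26}, and \citet{CO18} learn a direction and a scale separately.

Leave-one-out estimates are standard in the study of stability~\citep{BE02}. No-regret players who each have little influence are known to approach equilibrium in routing games~\citep{BEL06}. \citet{HM20} average $N$ samples of Follow the Perturbed Leader at a cost of $O(T/N)$ for smooth losses. We have not seen leave-one-out gradients used to boost a black-box online learner.

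\section{Setup}

Fix a norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$. In round $t$ an adversary, who may look at earlier rounds, chooses an example $\x_t\in\X$ and a loss $\ell_t:\R^d\to\R$. The learner sees $\x_t$, predicts $\y_t$, and then sees $\ell_t$. Sums over $t$ run from $1$ to $T$.

\paragraph{Comparator function classes.}
The base class $\F$ consists of functions $f:\X\to\R^d$ with $\|f(\x)\|\le D$. It is closed under negation and contains the zero function. Its convex hull is $\CH(\F)$, and for $f\in\Span(\F)$ we put
\[ \|f\|_1=\inf\{W\ge1:\ f/W\in\CH(\F)\}. \]
The weak learner $\A$ makes predictions of norm at most $D$. On linear losses $\y\mapsto\g_t\cdot\y$ with $\|\g_t\|_*\le1$, it guarantees
\begin{equation}\label{eq:weak}
\sum_t \g_t\cdot(\A(\x_t)-h(\x_t))\ \le\ R(T)
\end{equation}
for all $h\in\F$, and hence for all $h\in\CH(\F)$. Here $R(T)\ge0$. If $\A$ is randomized, then \eqref{eq:weak} holds with high probability against any adversary as above, and our bounds hold on the event that all copies of $\A$ satisfy it.

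\paragraph{Loss function classes.}
The booster faces convex losses from a class $\C$. Let $\B(b)$ be the closed ball of radius $b$ about the origin. The parameters $L_b$ and $\beta_b$ are such that, for all $\ell\in\C$ and $\y,\y'\in\B(b)$,
\[ \|\nabla\ell(\y)\|_*\le L_b,\qquad
\ell(\y')\le\ell(\y)+\nabla\ell(\y)\cdot(\y'-\y)+\tfrac{\beta_b}{2}\|\y'-\y\|^2. \]
The projection $\Pi_b(\z)=\z/\max\{1,\|\z\|/b\}$ is a nearest point of $\B(b)$ in every norm. Its cost is measured by
\[ \epsilon_b=\sup_{\ell\in\C,\ \z\notin\B(b)}\frac{\ell(\Pi_b(\z))-\ell(\z)}{\|\Pi_b(\z)-\z\|}. \]
Given a budget $N$ and a parameter $\eta\in[\frac1N,1]$, let
\[ B=\min\bigl\{\eta ND,\ \inf\{b\ge D:\ \eta\beta_bb^2\ge\epsilon_bD\}\bigr\},\qquad L=L_B,\qquad \beta=\beta_B. \]
We make explicit two conventions that the proof of BHKL uses tacitly. First, the losses are differentiable at every point of $\B(B)$.\footnote{BHKL speak of subgradients, but they apply the smoothness inequality with $\y'$ slightly outside the ball, which rules out a kink on its boundary. Some such condition is needed. Take $\ell(y)=\max\{0,1-y\}$ with subgradient $-1$ on $[-1,1]$, $D=\eta=1$ and $N=2$, so that $B=1$ and $\beta=0$. Let the examples cycle through $\x,\x,\x'$, and let $\A$ be Hedge over $\{0,\pm1_{\x},\pm1_{\x'}\}$. Both stages of their booster converge to $1_{\x}$. Its regret against $1_{\x}+1_{\x'}$ is then at least $T/3-o(T)$, while the bound would be $T/4+o(T)$.} Second, the infimum is attained whenever it is less than $\eta ND$. All we need about $B$ is thus
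\begin{equation}\label{eq:B}
B\ge D,\qquad\text{and}\qquad B<\eta ND\ \Longrightarrow\ \epsilon_BD\le\eta\beta B^2.
\end{equation}

\paragraph{Two standard facts.}
A smooth convex function has a Lipschitz gradient:
\[ \|\nabla\ell(\y)-\nabla\ell(\y')\|_*\le\beta\|\y-\y'\|\qquad\text{for all }\y,\y'\in\B(B). \]
See \citep[Theorem~3.1]{WW22} for the open ball; the boundary follows by continuity of the gradient.

The second fact is the regret bound of online gradient descent~\citep{Zinkevich03}. Let $I$ be a closed interval of length at most $1$, let $\sigma_1\in I$ and $|c_t|\le G$, and let $\sigma_{t+1}$ be the point of $I$ nearest to $\sigma_t+c_t/(G\sqrt t)$. Then $\sum_t(s-\sigma_t)c_t\le2G\sqrt T$ for every $s\in I$.

\section{The Online Boosting Algorithm}

\begin{algorithm}[h]
\caption{Boosting by a scaled average}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Start independent copies $\A^1,\dots,\A^N$ of $\A$. Let $I=[\frac{1}{\eta N},1]$ and $\sigma_1=1$.
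\FOR{$t=1$ {\bfseries to} $T$}
  \STATE On example $\x_t$, let $\ba_t^i=\A^i(\x_t)$ and $\ba_t=\frac1N\sum_i\ba_t^i$.
  \STATE Predict $\y_t=\Pi_B(\ba_t/\sigma_t)$. Observe $\ell_t$ and let $\g_t=\nabla\ell_t(\y_t)$.
  \STATE Give each $\A^i$ the loss $\y\mapsto\frac1L\nabla\ell_t(\y_t^i)\cdot\y$, where $\y_t^i=\Pi_B\bigl((\ba_t-\frac1N\ba_t^i)/\sigma_t\bigr)$.
  \STATE Let $\sigma_{t+1}$ be the point of $I$ nearest to $\sigma_t+\g_t\cdot\y_t/(LB\sqrt t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, the point $\y_t^i$ does not involve $\ba_t^i$. An adversary who simulates the rest of the system can therefore fix the loss of $\A^i$ before $\A^i$ predicts, so \eqref{eq:weak} applies to every copy. This adversary does look at earlier rounds, even when the sequence $(\x_t,\ell_t)$ is fixed in advance.

The following is the guarantee of \citep[Theorem~1]{BHKL15}.

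\begin{theorem}\label{thm:main}
For every $N\ge1$ and $\eta\in[\frac1N,1]$, there is an online boosting algorithm making $N$ calls to copies of $\A$ per round such that, for losses in $\C$ and every $f\in\Span(\F)$,
\[
\sum_t\bigl(\ell_t(\y_t)-\ell_t(f(\x_t))\bigr)\ \le\
\Bigl(1-\frac{\eta}{\|f\|_1}\Bigr)^{N}\Delta_0
+\|f\|_1\Bigl(3\eta\beta B^2T+LR(T)+2LB\sqrt T\Bigr),
\]
where $\Delta_0=\sum_t(\ell_t(\bzero)-\ell_t(f(\x_t)))$. For the Euclidean norm, Algorithm~\ref{alg:main} has this property. For other norms, it suffices to change its update of $\sigma_t$ as in Section~\ref{sec:norms}.
\end{theorem}

\section{Analysis}
\label{sec:analysis}

Write $\rho=LR(T)+2LB\sqrt T$ and $E=3\eta\beta B^2T+\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:main} for the Euclidean norm]
For $h\in\CH(\F)$ and $s\in I$, split
\[ s\y_t-h(\x_t)\ =\ (\ba_t-h(\x_t))\ +\ (s-\sigma_t)\y_t\ +\ (\sigma_t\y_t-\ba_t). \]
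We bound the inner product of each piece with $\g_t$.

\emph{The average.} Euclidean projection does not increase distances, so $\|\y_t-\y_t^i\|\le D/(N\sigma_t)\le\eta D$. Hence $\|\g_t-\nabla\ell_t(\y_t^i)\|_*\le\eta\beta D$. Also $\|\ba_t^i-h(\x_t)\|\le2D$. Multiplying the guarantee \eqref{eq:weak} of $\A^i$ by $L$, replacing $\nabla\ell_t(\y_t^i)$ by $\g_t$, and averaging over $i$ gives
\begin{equation}\label{eq:avg}
\sum_t\g_t\cdot(\ba_t-h(\x_t))\ \le\ LR(T)+2\eta\beta D^2T.
\end{equation}

\emph{The scale.} Since $|\g_t\cdot\y_t|\le LB$, online gradient descent gives
\begin{equation}\label{eq:scale}
\sum_t(s-\sigma_t)\,\g_t\cdot\y_t\ \le\ 2LB\sqrt T.
\end{equation}

\emph{The projection.} Let $\bv=\ba_t-\sigma_t\y_t$. If $\bv\ne\bzero$, then $B<\|\ba_t\|/\sigma_t\le\eta ND$, and $\y_t+\lambda\bv$ projects to $\y_t$ for all $\lambda>0$. Thus $\ell_t(\y_t)-\ell_t(\y_t+\lambda\bv)\le\epsilon_B\lambda\|\bv\|$. Dividing by $\lambda$, letting $\lambda\to0$ and using \eqref{eq:B}, we get
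\begin{equation}\label{eq:proj}
\g_t\cdot(\sigma_t\y_t-\ba_t)\ \le\ \eta\beta B^2\|\bv\|/D\ \le\ \eta\beta B^2,
\end{equation}
which is also true if $\bv=\bzero$.

Adding the three bounds and using $D\le B$ yields
\begin{equation}\label{eq:key}
\sum_t\g_t\cdot(s\y_t-h(\x_t))\ \le\ E.
\end{equation}
Now let $W>\|f\|_1$, $w=\min\{W,\eta N\}$ and $\theta=1-(1-\eta/W)^N\in[0,1]$. Bernoulli's inequality gives $\theta W\le\eta N$, so $\theta W\le w$. We may therefore take $s=1/w$ and $h=\theta f/w$ in \eqref{eq:key}. By convexity,
\begin{align*}
\sum_t\bigl(\ell_t(\y_t)-\ell_t(\theta f(\x_t))\bigr)\ &\le\ \sum_t\g_t\cdot(\y_t-\theta f(\x_t))\ \le\ wE\ \le\ WE,\\
\sum_t\bigl(\ell_t(\theta f(\x_t))-\ell_t(f(\x_t))\bigr)\ &\le\ (1-\theta)\Delta_0\ =\ (1-\eta/W)^N\Delta_0.
\end{align*}
Add these two lines and let $W$ decrease to $\|f\|_1$.
\end{proof}

\section{Variants of the boosting algorithm}

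\subsection{Arbitrary norms}
\label{sec:norms}

The Euclidean norm was used only to bound $\|\y_t-\y_t^i\|$. If $N=1$, then $\eta=1$ and $\|\y_t-\y_t^1\|=\|\ba_t\|\le\eta D$ in any norm, so nothing changes. Assume $N\ge2$.

Let $\tau=\max\{\sigma_t,\|\ba_t\|/B\}$, so that $\tau\y_t=\ba_t$, and define $\tau^i$ likewise from $\ba_t-\frac1N\ba_t^i$. Then $|\tau^i-\tau|\le D/(NB)$, and
\[ \tau\|\y_t-\y_t^i\|\ =\ \bigl\|\tfrac1N\ba_t^i+(\tau^i-\tau)\y_t^i\bigr\|\ \le\ 2D/N. \]
So in round $t$ the replacement of gradients in \eqref{eq:avg} costs at most $\frac{\sigma_t}{\tau}\cdot\frac{4\beta B^2}{N\sigma_t}$. The cost in \eqref{eq:proj} is at most $(1-\frac{\sigma_t}{\tau})\eta\beta B^2$, because $\bv=(1-\frac{\sigma_t}{\tau})\ba_t$. Together they are at most $p(\sigma_t)$, where
\[ p(\sigma)=\beta B^2\max\Bigl\{\eta,\ \frac{4}{N\sigma}\Bigr\}. \]
Since $p(\sigma_t)\le4\eta\beta B^2$, Algorithm~\ref{alg:main} as written satisfies the theorem in every norm with $4$ in place of $3$.

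To recover the $3$, we charge the known convex cost $p$ to the learner of $\sigma$, using a proximal step~\citep{DS09}. Let $I=[\frac1{\eta N},\frac43]$, $\sigma_1=\frac43$, $c_t=\g_t\cdot\y_t$ and $\alpha_t=4/(3LB\sqrt t)$, and replace line~6 by
\[ \sigma_{t+1}=\arg\min_{\sigma\in I}\Bigl\{p(\sigma)-c_t\sigma+\frac{(\sigma-\sigma_t)^2}{2\alpha_t}\Bigr\}. \]

\begin{proof}[Proof of Theorem~\ref{thm:main} for arbitrary norms]
By strong convexity, this objective at any $s\in I$ exceeds its minimum by at least $(s-\sigma_{t+1})^2/(2\alpha_t)$. Rearranging, and using $c_tu-u^2/(2\alpha_t)\le\alpha_tc_t^2/2$ for $u=\sigma_{t+1}-\sigma_t$, we get
\[ (s-\sigma_t)c_t+p(\sigma_{t+1})-p(s)\ \le\ \frac{(s-\sigma_t)^2-(s-\sigma_{t+1})^2}{2\alpha_t}+\frac{\alpha_tc_t^2}{2}. \]
The right sides sum to at most $(\frac23+\frac43)LB\sqrt T$. Also $\sum_tp(\sigma_t)\le\sum_tp(\sigma_{t+1})$, since $\sigma_1$ minimizes $p$ on $I$. Hence \eqref{eq:key} holds with $Tp(s)+\rho$ in place of $E$.

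Finish as before, but with $w=\max\{\frac34,\theta W\}\le\min\{W,\eta N\}$. It remains to check that $w\,p(1/w)\le3\eta\beta B^2W$, for which $w^2\le\frac34\eta NW$ suffices. This is clear if $w=\frac34$. If $w=\theta W$, it follows from the Cauchy--Schwarz inequality:
\[ \theta^2=\Bigl(\int_0^{\eta/W}N(1-u)^{N-1}\,du\Bigr)^2\ \le\ \frac\eta W\cdot\frac{N^2}{2N-1}\ \le\ \frac23\cdot\frac{\eta N}{W}.\qedhere \]
\end{proof}

\subsection{Two special cases}

\paragraph{Competing with the convex hull.}
For $\eta=1/N$ we have $B=D$ and $\sigma_t=1$, so Algorithm~\ref{alg:main} predicts the plain average and its projections do nothing. In any norm, \eqref{eq:avg} and convexity then bound the regret against $\CH(\F)$ by $2\beta_DD^2T/N+L_DR(T)$. This is the upper bound of \citep[Theorem~2]{BHKL15}, with $2$ in place of $8$.

\paragraph{Deterministic weak learners.}
A deterministic $\A$ satisfies \eqref{eq:weak} on every sequence, so it may be given $\g_t/L$ itself. One copy then suffices, and \eqref{eq:avg} holds in any norm without its last term. If we also set $B=\eta ND$, the projection does nothing, the term $3\eta\beta B^2T$ disappears, and subgradients may replace gradients. This gives the bound of \citep[Corollary~1]{BHKL15} with one call per round instead of $N$.

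\subsection{The $N$-stage booster}
\label{sec:stages}

The argument of this subsection is that of BHKL, and nothing above depends on it. Like theirs, it needs the smoothness inequality for $\y'$ up to distance $\eta D$ outside $\B(B)$.

Their booster starts at $\z_t^0=\bzero$ and predicts $\z_t^N$, where
\[ \z_t^i=\Pi_B(\z_t^{i-1}+\eta\bv_t^i),\qquad \bv_t^i=\A^i(\x_t)-\sigma_t^i\z_t^{i-1}. \]
With $\g_t^i=\nabla\ell_t(\z_t^{i-1})$, the copy $\A^i$ is given $\g_t^i/L$, and $\sigma_t^i$ follows online gradient descent on $[0,1]$ with $c_t=\g_t^i\cdot\z_t^{i-1}$ and $G=LB$.

Let $\Delta_i$ be the regret of the predictions $\z_t^i$ against $f$, and let $W>\|f\|_1$. The guarantees of the two learners, with $h=f/W$ and $s=1/W$, give
\[ \sum_t\g_t^i\cdot\bv_t^i\ \le\ \rho+\frac1W\sum_t\g_t^i\cdot(f(\x_t)-\z_t^{i-1})\ \le\ \rho-\frac{\Delta_{i-1}}{W}. \]
As $\|\bv_t^i\|\le2B$, the step $\eta\bv_t^i$ raises the loss by at most $\eta\g_t^i\cdot\bv_t^i+2\eta^2\beta B^2$. The projection moves the point by at most $\eta D$, and not at all if $B=\eta ND$, so by \eqref{eq:B} it adds at most $\eta^2\beta B^2$. Thus $\Delta_i\le(1-\eta/W)\Delta_{i-1}+\eta E$, and induction gives $\Delta_N\le(1-\eta/W)^N\Delta_0+WE$. Letting $W$ decrease to $\|f\|_1$ gives the bound of Theorem~\ref{thm:main} for this booster too.

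\section{Conclusions and Future Work}

The span guarantee of online gradient boosting does not need stages. The $N$ copies serve only to make the influence of each one small, and the term $(1-\eta/\|f\|_1)^N\Delta_0$ pays for shrinking the comparator into the booster's range. When $\|f\|_1<\eta N$, one may take $\theta=1$ in Section~\ref{sec:analysis} and omit that term.

The stagewise booster keeps one advantage. On a sequence fixed in advance, the losses of each copy are independent of its own random choices, so a weak learner for oblivious adversaries is enough. We do not know whether a booster without stages can work under that weaker assumption.

\end{document}
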